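# On the Oracle Complexity of Near-Criticality for the Sum of a Strongly Quasiconvex and a Smooth Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $F=h+f$, where $h$ is lower semicontinuous and strongly quasiconvex with modulus $\gamma>0$, $f$ is convex with $L$-Lipschitz gradient, and $\kappa=L/\gamma\ge1$. Given the minimizer of $h$ and a bound $G$ on $\|\nabla f\|$ at that point, the task is to come within $\varepsilon/L$ of a point at which $F$ has a limiting subgradient of norm at most $\varepsilon\le G$. We show that $O(\sqrt\kappa\log^2(2\kappa G/\varepsilon))$ first-order evaluations and exact projections onto sublevel sets of $h$ suffice. This holds in every dimension, without continuity of $h$ and without the Polyak-Kurdyka-Łojasiewicz property. We then prove two lower bounds for deterministic methods in high dimension. First, when $G/\varepsilon\ge C\kappa^{10}$, our bound is optimal, including the square of the logarithm. Second, if the projections are replaced by the exact proximity operator of $h$, with arbitrary parameters, then $\Omega((G/\varepsilon)^{1/3})$ calls are necessary. In that model the classical bound for the proximal gradient method is optimal once $G$ is large enough.

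**Keywords:** Nonconvex optimization; Strongly quasiconvex functions; Oracle complexity; Level-set methods; Proximal gradient algorithms; Fractional programming

## 1 Introduction

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) and strongly quasiconvex in the sense of Polyak [18], with modulus $\gamma>0$. Let $f:\mathbb R^n\to\mathbb R$ be convex with $L$-Lipschitz gradient. This paper concerns the problem

$$\min_{x\in\mathbb R^n}F(x):=h(x)+f(x).\tag{1.1}$$

When $h$ is strongly convex, accelerated proximal gradient methods solve (1.1) in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, where $\kappa=L/\gamma$ (see [3, Chapter 10]). When $f=0$, the proximal point method converges linearly for every strongly quasiconvex $h$ (see [10, 13]). It is natural to ask how much of this survives for the sum. The difficulty is that $F$ need not be quasiconvex, and it may have many local minimizers.

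Lara and Yen [14] studied (1.1), also for nonconvex $f$, by means of the proximal gradient method. They obtained optimality conditions and, using [2], convergence of the iterates under the Polyak-Kurdyka-Łojasiewicz (PKL) property. Their complexity estimate is the one available for an arbitrary nonconvex $h$. It amounts to $O(L\Delta/\varepsilon^2)$ steps for an $\varepsilon$-critical point, where $\Delta$ is the initial gap, and they proposed the development of accelerated versions.

Two recent papers address related sums. Brito, Lara and Yuan [5] treat strongly quasar-convex regularizers. They obtain linear convergence when the two functions have a common minimizer, and geometric convergence to a ball around the solutions otherwise. Marques Alves, Grad and Pinta [15] take the proximal step on the convex summand. Their rate is linear when that summand is an indicator function and sublinear in the composite case. To our knowledge, no polylogarithmic bound was known for the whole class (1.1).

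**Our contribution:** We determine the dimension-free deterministic complexity, at high accuracy, of finding a *nearly $\varepsilon$-critical* point of (1.1) (Definition 3.1). This type of criterion is standard in nonsmooth optimization [8], and it cannot be met efficiently for general Lipschitz functions [12]. We assume that the minimizer $\bar x$ of $h$ is given and that $\|\nabla f(\bar x)\|\le G$.

(a) With exact projections onto the sublevel sets of $h$, $O(\sqrt\kappa\log^2(2\kappa G/\varepsilon))$ oracle calls suffice for $\varepsilon\le G$ (Theorem 3.1). The output is also close to an exact *local minimizer* of $\theta h+f$, for some $\theta$ close to $1$.

(b) For $G/\varepsilon\ge C\kappa^{10}$, every deterministic method needs $\Omega(\sqrt\kappa\log^2(G/\varepsilon))$ calls in high dimension, even if it may also use the proximity operator (Theorem 4.1). In this regime, passing from strong convexity to strong quasiconvexity costs exactly one logarithmic factor.

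(c) With the proximity operator in place of the projections, every deterministic method needs $\Omega(\min\{L\Delta/\varepsilon^2,(G/\varepsilon)^{1/3}\})$ calls in high dimension, even for $\kappa=1$ (Theorem 4.2). Hence no inertial, relaxed or adaptive variant improves the order $L\Delta/\varepsilon^2$ uniformly in $G$.

By (a) and (c), the projection onto a sublevel set, which is a convex problem, is exponentially more useful here than the proximal step, which is a nonconvex global problem.

Several ingredients come from earlier work. The reduction to a value function of one variable underlies convex level-set methods [1, 19]. Freund and Jarre [9] used a similar reduction for the sum of a convex function and a ratio, and showed that its global minimization is NP-hard. Bisection for stationary points in one variable is analyzed in [7]. The new point in (a) is that strong quasiconvexity lets us either solve a level subproblem at an accelerated linear rate or discard it, although that subproblem need not be strongly convex.

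The lower bounds use the resisting oracle and the maximum-type functions of Nemirovski and Yudin [16]. They also use Nesterov's quadratic chain [17], split into odd and even links as in Woodworth and Srebro [20]. Bounds of order $\varepsilon^{-2}$ are known when the *smooth* term is nonconvex [6, 21]. In (c) the smooth term is a known convex quadratic, and the nonconvex term is accessed through a global oracle.

Section 2 fixes the notation. Section 3 contains the algorithm, Section 4 the lower bounds, and Section 5 two applications.

## 2 Preliminaries and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm, $P_K$ for the projection onto a closed convex set $K$, and $a_+=\max\{a,0\}$.

A proper function $h$ with convex domain is *strongly quasiconvex with modulus* $\gamma>0$ if

$$h((1-\lambda)x+\lambda y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2\tag{2.1}$$

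for all $x,y\in\operatorname{dom}h$ and $\lambda\in[0,1]$. Its sublevel sets are denoted by $S_t:=\{x:h(x)\le t\}$. We shall often use the case $\lambda=\frac12$:

$$x,y\in S_t\ \Longrightarrow\ h\Big(\frac{x+y}2\Big)\le t-\frac\gamma8\|x-y\|^2.\tag{2.2}$$

**Lemma 2.1.** ([13, Theorem 1 and Corollary 3]) *A proper, lsc and strongly quasiconvex function has compact convex sublevel sets and a unique minimizer.*

We denote this minimizer by $\bar x$ and set $\bar t:=h(\bar x)$. By (2.2),

$$\|x-\bar x\|^2\le8(t-\bar t)/\gamma,\quad\forall\,x\in S_t.\tag{2.3}$$

The Fréchet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial^{\lim}$. The *slope* of a function $\Psi$ at a point $u$ of a metric space is $\limsup_{u'\to u}(\Psi(u)-\Psi(u'))_+/d(u,u')$. In $\mathbb R^n$, the norm of every Fréchet subgradient is at least the slope.

For $\beta>0$, let $\operatorname{Prox}_{\beta h}(x):=\operatorname{argmin}_u\{h(u)+\frac1{2\beta}\|u-x\|^2\}$.

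**Lemma 2.2.** *Let $h$ be as in Lemma 2.1. Then $u\in\operatorname{Prox}_{\beta h}(x)$ if and only if $u=P_{S_t}(x)$ for a minimizer $t\ge\bar t$ of $t+\frac1{2\beta}\operatorname{dist}^2(x,S_t)$. In that case $h(u)=t$.*

*Proof.* Minimize $t+\frac1{2\beta}\|u-x\|^2$ over the pairs $(t,u)$ with $h(u)\le t$, in the two possible orders. $\square$

We also need the rate of the accelerated projected gradient method FISTA [4].

**Lemma 2.3.** ([3, Theorem 10.34]) *Let $f$ be convex with $L$-Lipschitz gradient, and let $u$ minimize $f$ on a closed convex set $K$. Then $m$ steps of FISTA started at $x$, each using one gradient and one projection onto $K$, produce $x^+\in K$ with $f(x^+)-f(u)\le2L\|x-u\|^2/(m+1)^2$.*

## 3 Local Minimization of the Sum

We work under the following assumptions:

(A1) $h$ is proper, lsc and strongly quasiconvex with modulus $\gamma>0$.

(A2) $f:\mathbb R^n\to\mathbb R$ is convex and differentiable with $L$-Lipschitz gradient.

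Since $\gamma$ may be decreased, we suppose that $\kappa:=L/\gamma\ge1$. Let $\mathcal P(\gamma,L,G)$ be the class of pairs $(h,f)$, in all dimensions, that satisfy (A1), (A2) and $\|\nabla f(\bar x)\|\le G$.

**Definition 3.1.** A point $x$ is *nearly $\varepsilon$-critical* for (1.1) if there is $u\in\operatorname{dom}h$ with

$$L\|x-u\|\le\varepsilon\quad\text{and}\quad\operatorname{dist}(0,\partial^{\lim}F(u))\le\varepsilon.$$

A method receives the parameters and $\bar x$, and it may call some of the following oracles:

(O1) given $x$, return $h(x)$, $f(x)$ and $\nabla f(x)$;

(O2) given $x$ and $t\ge\bar t$, return $P_{S_t}(x)$;

(O3) given $x$ and any $\beta>0$, return the point of $\operatorname{Prox}_{\beta h}(x)$ with the smallest value of $h$.

The point in (O3) is unique by Lemma 2.2.

### 3.1 A Sufficient Optimality Condition

For $t\in\mathbb R$ and $\theta>0$, define

$$v(t):=\min_{S_t}f,\qquad\phi_\theta(t):=\theta t+v(t),$$

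with $v(t)=+\infty$ for $t<\bar t$. The function $v$ is nonincreasing, but it may be nonconvex and discontinuous.

**Proposition 3.1.** *Suppose that (A1) and (A2) hold. Then $\phi_\theta$ is lsc. If $t^*\ge\bar t$ is a local minimizer of $\phi_\theta$, then every $u\in\operatorname{argmin}_{S_{t^*}}f$ is a local minimizer of $\theta h+f$.*

*Proof.* Let $t_k\to t$ with $t_k\ge\bar t$. Minimizers of $f$ on the sets $S_{t_k}$ form a bounded sequence, and its cluster points belong to $S_t$ because $h$ is lsc. Hence $v(t)\le\liminf v(t_k)$.

Next, suppose that $\phi_\theta\ge\phi_\theta(t^*)$ on $[t^*-\rho,t^*+\rho]$. We have $h(u)=t^*$, since otherwise $v$ would be constant on $[h(u),t^*]$ and $\phi_\theta$ strictly increasing there. For $y$ near $u$, we thus have $h(y)>t^*-\rho$ and $f(y)\ge f(u)-\theta\rho$. If $h(y)\le t^*+\rho$, then

$$\theta h(y)+f(y)\ge\phi_\theta(h(y))\ge\phi_\theta(t^*)=\theta h(u)+f(u).$$

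If $h(y)>t^*+\rho$, the same conclusion follows from the bound on $f(y)$. $\square$

The problem defining $v(t)$ may be badly conditioned, because $S_t$ can be flat. The next lemma takes the place of an error bound. It says that raising the level slightly either gains little or moves the solution little.

**Lemma 3.1.** *Suppose that (A1) and (A2) hold. Let $\bar t\le a<t$, and let $x\in S_a$ satisfy $f(x)\le v(a)+e$. If $u\in S_t$ and $f(u)<f(x)-2e$, then*

$$\|x-u\|^2\le8(t-a)/\gamma.$$

*Proof.* By convexity, $f(\frac{x+u}2)<f(x)-e\le v(a)$. Hence $h(\frac{x+u}2)>a$, and (2.2) gives the result. $\square$

### 3.2 A Level Projection Algorithm

Given $0<\varepsilon\le G$, set

$$H=\frac{9G^2}\gamma,\quad w=\frac{\gamma\varepsilon^2}{72L^2},\quad\eta=\frac\varepsilon{10\kappa G},\quad J=\Big\lceil\log_2\frac Hw\Big\rceil,\quad\delta=\frac{\eta w}{6\cdot3^J},\quad m=\lceil12\sqrt\kappa\,\rceil.$$

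We say that $x$ *solves level* $a$ if $x\in S_a$ and $f(x)\le v(a)+\delta$. The following subroutine approaches a new level from below by geometrically decreasing increments.

---

**Algorithm 1** Sweep from $(a,x)$ to $t$, where $x$ solves level $a$ and $t\ge a+w$

**Step 0.** Let $I$ be the least positive integer with $2^{-I}(t-a)\le8\delta$. Set $d_i=2^{-i}(t-a)$ for $1\le i\le I$, and $d_{I+1}=d_I$. Set $t_0=a$, $x^0=x$ and $i=1$.

**Step 1.** Set $t_i=t_{i-1}+d_i$. Obtain $x^i$ by $m$ steps of FISTA for $f$ on $S_{t_i}$, started at $x^{i-1}$.

**Step 2.** If $f(x^i)\ge f(x^{i-1})-d_i/2$, report *failure* and return $(t_{i-1},x^{i-1},t_i)$. Otherwise, if $i=I+1$, report *success* and return $x^i$. Otherwise, increase $i$ by one and go to Step 1.

---

**Proposition 3.2.** *Suppose that (A1) and (A2) hold.*

*(a) In case of success, the returned point solves level $t$.*

*(b) In case of failure, the returned triple $(c,y,b)$ satisfies $a\le c<b\le t$, $y\in S_c$, and $\theta c+f(y)<\phi_\theta(b)$ for all $\theta\ge1$.*

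*Proof.* Note that $t_{I+1}=t$. We show by induction that, whenever stage $i$ is reached,

$$f(x^{i-1})\le v(t_{i-1})+d_i/4.\tag{3.1}$$

For $i=1$ this holds because $\delta\le w/8\le d_1/4$. Assume (3.1). Then at least one of the inequalities

$$v(t_i)\ge f(x^{i-1})-d_i/2,\qquad f(x^i)\le v(t_i)+d_i/8\tag{3.2}$$

holds. Indeed, suppose that the first one fails. By Lemma 3.1, a minimizer $u$ of $f$ on $S_{t_i}$ satisfies $\|x^{i-1}-u\|^2\le8d_i/\gamma$. Lemma 2.3 then gives $f(x^i)-v(t_i)\le16\kappa d_i/(m+1)^2\le d_i/8$.

If stage $i$ does not report failure, the first inequality in (3.2) is false, so the second is true. This proves (3.1) for $i+1$, since $d_i\le2d_{i+1}$. At the last stage it proves (a), since $d_{I+1}/8\le\delta$.

If stage $i$ reports failure, either inequality in (3.2) implies $v(t_i)\ge f(x^{i-1})-\frac58d_i$. Hence $\phi_\theta(t_i)\ge\theta t_{i-1}+f(x^{i-1})+(\theta-\frac58)d_i$, which proves (b). $\square$

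A failure therefore certifies an ascent of $\phi_\theta$, which is all that a bisection needs. Approximate values can still leave a comparison undecided. We avoid this by keeping an interval $\Theta$ of weights and discarding those for which the comparison is close to a tie.

---

**Algorithm 2** Level Projection Algorithm

**Step 0.** Set $a=c=\bar t$, $x=y=\bar x$, $b=a+H$ and $\Theta=[1,1+\eta]$.

**Step 1.** If $b-a\le8w$, STOP and return $x$ and any $\theta\in\Theta$. Otherwise, set $t=(a+b)/2$. If $t<c<t+w$, replace $t$ by $c$. Set $t'=t+w$.

**Step 2.** Sweep from $(a,x)$ to $t$, obtaining $z$. Then sweep from $(t,z)$ to $t'$, obtaining $z'$. As soon as one of the sweeps fails, replace $(c,y,b)$ by its output and go to Step 1.

**Step 3.** Consider the pair $(t,z)$ and, if $c\le t$, also the pair $(c,y)$. Among them choose $(\hat c,\hat y)$ minimizing
$$\rho=\frac{f(\hat y)-f(z')}{t'-\hat c}.$$

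(i) If $\rho$ is at most the midpoint of $\Theta$, replace $\Theta$ by its upper third and $(c,y,b)$ by $(\hat c,\hat y,t')$.

(ii) Otherwise, replace $\Theta$ by its lower third and $(a,x)$ by $(t',z')$. If $c\le t$, also replace $(c,y)$ by $(t',z')$.

Go to Step 1.

---

We can now state the upper bound.

**Theorem 3.1.** *Let $(h,f)\in\mathcal P(\gamma,L,G)$ and $0<\varepsilon\le G$. Algorithm 2 stops after*

$$O\Big(\sqrt\kappa\,\log^2\frac{2\kappa G}\varepsilon\Big)$$

*calls to (O1) and (O2), with an absolute implied constant. It returns $x\in\operatorname{dom}h$ and $\theta\in[1,1+\eta]$ for which there is a point $u$ such that:*

*(a) $u$ is a local minimizer of $\theta h+f$;*

*(b) $L\|x-u\|\le\varepsilon$;*

*(c) $\operatorname{dist}(0,\widehat\partial F(u))\le\varepsilon$.*

*In particular, $x$ is nearly $\varepsilon$-critical.*

*Proof.* We prove that, at each visit to Step 1, we have $a\le c<b$, $x$ solves level $a$, $y\in S_c$, and

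$$\theta a+f(x)<\phi_\theta(a-w),\qquad\theta c+f(y)<\phi_\theta(b),\qquad\forall\,\theta\in\Theta.\tag{3.3}$$

By (2.3), the set $S_{\bar t+H+w}$ lies in the ball of radius $8.5\,G/\gamma$ around $\bar x$. On this ball,

$$f\ge f(\bar x)-8.5\,G^2/\gamma,\qquad\|\nabla f\|\le10\kappa G.\tag{3.4}$$

Thus (3.3) holds initially, because $\phi_\theta(\bar t-w)=+\infty$ and $H>8.5\,G^2/\gamma$.

After Step 1 we have $a+w\le t<t'<b$, and either $c\le t$ or $c\ge t'$. Each iteration replaces $[a,b]$ by a subinterval of length at most $(b-a)/2+2w$. After $j$ iterations the length is at most $2^{-j}H+4w$, so there are at most $J$ iterations. In particular, the length of $\Theta$ satisfies $|\Theta|/6>\delta/w$ at the beginning of Step 3.

If a sweep fails, Proposition 3.2(b) preserves the invariants. Otherwise $z$ and $z'$ solve levels $t$ and $t'$, and we distinguish the two cases of Step 3.

(i): Every remaining $\theta$ satisfies $\theta-\rho>\delta/w$. Since $t'-\hat c\ge w$,

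$$\phi_\theta(t')-\theta\hat c-f(\hat y)\ge(\theta-\rho)(t'-\hat c)-\delta>0.$$

(ii): Every remaining $\theta$ satisfies $\rho-\theta>\delta/w$. As $\rho$ is the smaller quotient, each pair $(c_1,y_1)$ considered in Step 3 satisfies

$$\theta t'+f(z')<\theta c_1+f(y_1)-\delta.$$

For $(t,z)$, the right-hand side is at most $\phi_\theta(t)=\phi_\theta(t'-w)$. For $(c,y)$, it is less than $\phi_\theta(b)$. The invariants are therefore preserved in both cases.

At termination, $\phi_\theta$ has a minimizer $t^*$ on $[a-w,b]$, and (3.3) shows that $t^*$ is not an endpoint. Take $u\in\operatorname{argmin}_{S_{t^*}}f$. Proposition 3.1 gives (a).

We have $f(u)\le v(a-w)$ and, by (3.3), $f(x)<v(a-w)$. Hence $f(\frac{x+u}2)<v(a-w)$, so that $h(\frac{x+u}2)>a-w$. Since $x,u\in S_b$, relation (2.2) yields $\|x-u\|^2\le72w/\gamma=\varepsilon^2/L^2$. This is (b).

By (a), $-\nabla f(u)/\theta\in\widehat\partial h(u)$, and so $(1-1/\theta)\nabla f(u)\in\widehat\partial F(u)$. By (3.4), this vector has norm at most $10\kappa G\eta=\varepsilon$. This is (c).

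Finally, there are at most $2J$ sweeps. Each has $O(\log(H/\delta))$ stages, and each stage makes $O(\sqrt\kappa)$ calls. Both $J$ and $\log(H/\delta)$ are $O(\log(2\kappa G/\varepsilon))$. $\square$

**Remark 3.1.** (i) The point $\bar x$ is used only in Step 0. One may start instead from any level $a=c\ge\bar t$ with $a-\bar t\le\gamma\delta^2/(800\kappa^2G^2)$ and any $x=y\in S_a$. Indeed, (2.2) gives $\operatorname{diam}S_a\le\delta/(10\kappa G)$, so $x$ solves level $a$, and (3.3) follows from (3.4) as before. If (O2) also reports empty sets, such a level is found by bisection from any interval containing $\bar t$.

(ii) The convexity of $f$ cannot be dropped. Every function with $L$-Lipschitz gradient is the sum of $\frac L2\|\cdot\|^2$ and a function with $2L$-Lipschitz gradient, so the lower bound of order $\varepsilon^{-2}$ in [6] would apply.

## 4 Lower Complexity Bounds

In this section, methods are deterministic and the dimension is unrestricted. The change $(h,f)\mapsto(\lambda_1h(\cdot/\lambda_2),\lambda_1f(\cdot/\lambda_2))$, with the corresponding change of $\varepsilon$, preserves $\kappa$, $G/\varepsilon$ and $L\Delta/\varepsilon^2$. We may therefore fix $G=11/10$ and one of $\gamma$ and $L$.

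### 4.1 A Construction of Strongly Quasiconvex Functions

Set $\omega=10^{-4}$ and $\sigma(s)=s-s^2/2$. Let $Y\subset\mathbb R^n$ be a closed ball centered at $0$, and let $0<T\le\omega$. We call $g:[-T,T]\times Y\to[-\omega,\omega]$ *admissible* if:

- $g$ is $\omega$-Lipschitz in each variable;
- each $g(t,\cdot)$ is strongly convex with modulus $2$;
- $g(-T,\cdot)$ is minimized at $0$.

We extend $g$ by $g(t,y)=g(\pm T,y)+\omega(|t|-T)$ for $\pm t>T$. On $X=[-\frac1{10},\frac1{10}]\times Y$, let $h(s,y)$ be the unique solution $t$ of

$$t=\sigma(s)+g(t,y),$$

and let $h=+\infty$ outside $X$. The function $h$ is Lipschitz on $X$, and

$$S_t=\{(s,y)\in X:\sigma(s)+g(t,y)\le t\}.\tag{4.1}$$

Let $q$ be a convex quadratic form with $L$-Lipschitz gradient, where $L\ge1$. Set $f(s,y)=q(y)-\sigma(s)$ and $\Psi=g+q$. Then $F(s,y)=\Psi(h(s,y),y)$ on $X$.

**Lemma 4.1.** *Let $g$ be admissible.*

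*(a) We have $(h,f)\in\mathcal P(1,L,11/10)$ and $\bar x=(-\frac1{10},0)$.*

*(b) Let $\|e\|=1$ and $0<\alpha\le\omega$. Give $[-T,T]\times Y$ the metric $|t-t'|+\|y-y'\|$, and suppose that $\Psi$ has slope at least $\alpha$ at each of its points with $\langle y,e\rangle<\alpha$. Then, for $\varepsilon<\alpha/2$, no point $(s,y)$ with $\langle y,e\rangle=0$ is nearly $\varepsilon$-critical.*

*Proof.* (a): Let $x_i=(s_i,y_i)\in X$ with $h(x_0)\le h(x_1)=t$, and put $\ell(s,y)=\sigma(s)+g(t,y)-t$. Then $\ell(x_1)=0$ and $\ell(x_0)=-p$ for some $p\ge0$. Write $D_s=|s_1-s_0|\le\frac15$ and $D_y=\|y_1-y_0\|$.

Since $\sigma'\ge0.9$, we have $0.9D_s\le p+\omega D_y$. Hence $D_s\le D_y/2$ or $D_s\le2p$, and in both cases $D_s^2\le p/2+D_y^2/4$. For $x_\lambda=(1-\lambda)x_0+\lambda x_1$ it follows that

$$-\ell(x_\lambda)\ge\frac{\lambda(1-\lambda)}2\big(2p+2D_y^2-D_s^2\big)\ge(1+\omega)\frac{\lambda(1-\lambda)}2\big(D_s^2+D_y^2\big).$$

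The map $t\mapsto t-g(t,y)$ is increasing and $(1+\omega)$-Lipschitz, so $-\ell(x_\lambda)\le(1+\omega)(t-h(x_\lambda))$. This proves (2.1) with $\gamma=1$.

The level $t=h(-\frac1{10},0)$ is below $-T$. At that level, $(-\frac1{10},0)$ minimizes $\sigma(s)+g(t,y)$ on $X$, so it minimizes $h$. The gradient of $f$ there has norm $11/10$.

(b): The map $(t,y)\mapsto(\sigma^{-1}(t-g(t,y)),y)$ parametrizes $X$ and is $2$-Lipschitz. Its domain contains $[-T,T]\times Y$. If $|t|>T$, moving $t$ towards $0$ stays in this domain and decreases $\Psi$ at rate $\omega$. Hence $F$ has slope at least $\alpha/2$ at every point of $X$ with $\langle y,e\rangle<\alpha$. This set is relatively open, so all limiting subgradients on it have norm at least $\alpha/2$. It contains every point of $X$ within $\varepsilon/L$ of the hyperplane $\langle y,e\rangle=0$. $\square$

Our instances depend on $y$ only through $\|y\|$ and the coordinates of $y$ along a finite orthonormal family. As in [16], an adversary fixes the vectors of this family while the method runs. Let $E$ be the span of the vectors fixed so far and of the $y$-components of all queries, including the current one. A *completion* is a choice of the remaining vectors in $E^\perp$.

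Two completions differ by an orthogonal map that fixes $E$ pointwise. This gives the following principle.

(R) *An answer that consists of numbers and of vectors in $\mathbb R\times E$, and is correct for one completion, is correct for all completions.*

New vectors are always taken from a current completion, so earlier answers remain correct. We treat the output of the method as a last query. For a method making at most $Q$ calls, completions exist at all times if $n$ exceeds $Q$ plus the size of the family.

### 4.2 Optimality of the Level Projection Algorithm

The next instance hides a binary search over levels, in which each comparison requires the accurate solution of a separate convex problem.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $G/\varepsilon\ge C\kappa^{10}$. Suppose that a deterministic method finds a nearly $\varepsilon$-critical point of every problem in $\mathcal P(\gamma,L,G)$ with at most $Q$ calls to (O1), (O2) and (O3). Then*

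$$Q\ge c\sqrt\kappa\,\log^2(G/\varepsilon).$$

*Proof.* Normalize $\gamma=1$, $L=\kappa$ and $G=11/10$. Let $M=\lfloor\varepsilon^{-1/10}\rfloor$. By the choice of $C$, we may assume that $M\ge\kappa$ and that $M$ exceeds any given absolute constant. Set

$$K=\Big\lfloor\frac{\sqrt\kappa\ln M}5\Big\rfloor,\quad r=M^{-3},\quad A=4\kappa r,\quad\tau=M^{-2},\quad T=(M+2)\tau.$$

Note that $A\le4\tau$. Let $Y$ have radius $2A$.

*Step 1: the instances.* Take orthonormal vectors $e_{i,k}$ for $|i|\le M$ and $0\le k\le2K$, and write $y_{i,k}=\langle y,e_{i,k}\rangle$. The vectors with first index $i$ form *block* $i$. Define

$$q(y)=\frac\kappa4\sum_i\sum_{k=1}^K(y_{i,2k-2}-y_{i,2k-1})^2,\qquad d_i(y)^2=(y_{i,0}-r)^2+\frac12\sum_{k=1}^K(y_{i,2k-1}-y_{i,2k})^2.$$

Thus $d_i\ge0$ is the distance to an affine subspace $V_i$. Put

$$\chi(a,d)=a^2-(a-d)_+^2,\qquad A_i(t)=A\min\{1,(2-|t/\tau-i|)_+\},$$

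$$\Psi^0(t,y)=3\|y\|^2+q(y)+\sum_i\chi(A_i(t),d_i(y)).$$

Block $i$ is *active* at level $t$ if $A_i(t)>0$. At most four blocks are active at any level, and none is active when $|t|\ge T$.

For $a\ge0$, the function $d\mapsto d^2+\chi(a,d)$ is convex and nondecreasing on $[0,\infty)$. The function $\|y\|^2-\sum_id_i(y)^2$ is convex. Hence $\|y\|^2+\sum_i\chi(A_i(t),d_i(y))$ is convex.

Let $z(t)$ be the unique minimizer of $\Psi^0(t,\cdot)$ and $\mu(t)$ the minimum value. From $3\|z(t)\|^2\le\mu(t)\le\Psi^0(t,0)\le4A^2$ we get $z(t)\in Y$. By uniqueness and compactness, $z$ is continuous.

Now fix a hidden integer $p$ with $|p|\le M$. For $|i|\le M+2$, set

$$\pi_i(t)=(1-|t/\tau-i|)_+,\qquad c_i=M^{-10}\begin{cases}3M-i,&i<p,\\0,&i=p,\\3M+i,&i>p.\end{cases}$$

Let $b_i(y)=\chi(1,2M^4|y_{i,2K}|)$ for $|i|\le M$, and $b_i=1$ otherwise. For $|i|\le M$, we have $b_i(y)=0$ if $y_{i,2K}=0$, and $b_i(y)=1$ if $|y_{i,2K}|\ge M^{-4}/2$. Define

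$$\Psi(t,y)=\Psi^0(t,y)-\mu(t)+\sum_ic_i\pi_i(t)b_i(y),\qquad g=\Psi-q.\tag{4.2}$$

Since $b_i(y)+4M^8y_{i,2K}^2$ is convex and $0\le4M^8c_i\le1$, the function $\|y\|^2+\sum_ic_i\pi_i(t)b_i(y)$ is convex. So $g(t,\cdot)$ is strongly convex with modulus $2$. On $[-T,T]\times Y$, the size of $g$ and its two Lipschitz constants are $O(M^{-2})$. Also $T=O(M^{-1})$, and $g(-T,y)-3\|y\|^2$ is constant. Hence $g$ is admissible.

*Step 2: the last coordinate of a block.* We claim that

$$|i|\le M,\quad|t/\tau-i|\le1\quad\Longrightarrow\quad z_{i,2K}(t)\ge M^{-4}.\tag{4.3}$$

The function $\Psi^0(t,\cdot)$ is separable across blocks. On block $i$ it equals $B+\chi(A,d_i)$, where $B=3\|\cdot\|^2+q$. Within this block, let $z$ minimize $B$ on $V_i$. Since $B$ is a nonnegative quadratic with $(6+\kappa)$-Lipschitz gradient,

$$\|\nabla B(z)\|^2\le2(6+\kappa)B(z)\le2(6+\kappa)B(re_{i,0})\le(6+\kappa)^2r^2\le4A^2.$$

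The vector $\nabla B(z)$ is normal to $V_i$. Therefore

$$B(y)\ge B(z)-2Ad_i(y)+d_i(y)^2\ge B(z)-\chi(A,d_i(y)),$$

and $z$ is the $i$th block of $z(t)$.

Write $u_k=z_{i,2k}$. Then $u_0=r$, and $u_1,\dots,u_K$ minimize $\sum_{k=1}^K\big(6u_k^2+\frac\kappa4(u_{k-1}-u_k)^2\big)$. With the convention $u_{K+1}=u_K$, this means $u_{k-1}+u_{k+1}=(2+24/\kappa)u_k$. Hence $u_k$ is proportional to $\cosh((K+\frac12-k)\vartheta)$, where $\vartheta>0$ and $\cosh\vartheta=1+12/\kappa$. As $\vartheta\le5/\sqrt\kappa$, we obtain $u_K\ge re^{-K\vartheta}\ge r/M$. This proves (4.3).

*Step 3: the slope.* We verify the hypothesis of Lemma 4.1(b) with $e=e_{p,2K}$ and $\alpha=M^{-9}$. Let $y_{p,2K}<\alpha$.

By (4.3), the last sum in (4.2) is constant in $y$ near $z(t)$. So $z(t)$ is a local, and hence global, minimizer of the strongly convex function $\Psi(t,\cdot)$. Thus $\Psi(t,y)-\Psi(t,z(t))\ge\|y-z(t)\|^2$. Moving $y$ towards $z(t)$ shows that the slope is at least $\|y-z(t)\|$.

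It remains to treat the case $\|y-z(t)\|<\alpha$. Then (4.3) gives $t\ne p\tau$, and $b_i(y)=1$ whenever $|t/\tau-i|\le1$. For $t'$ near $t$, the last sum in (4.2) is therefore $\sum_ic_i\pi_i(t')$. It decreases at rate at least $M^{-10}/\tau=M^{-8}$ when $t'$ moves towards $p\tau$.

The function $\Psi^0(t',\cdot)-\Psi^0(t,\cdot)$ is Lipschitz with constant $2\sum_i|A_i(t')-A_i(t)|$. This is at most $16|t'-t|$, because at most two of the $A_i$ vary at a time. Using $\mu(t)\le\Psi^0(t,z(t'))$, we get

$$\big(\Psi^0(t',y)-\mu(t')\big)-\big(\Psi^0(t,y)-\mu(t)\big)\le16|t'-t|\,\|y-z(t')\|.$$

Hence the slope is at least $M^{-8}-16\alpha\ge\alpha$. Since $\varepsilon\le M^{-10}<\alpha/2$, no point with $y_{p,2K}=0$ is nearly $\varepsilon$-critical.

*Step 4: the adversary.* Each block has a counter $n_i$, initially zero, and its first $2n_i$ vectors are fixed. When $n_i$ reaches $K$, the block is *opened* and $e_{i,2K}$ is fixed too.

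The adversary also keeps an interval $\mathcal I$ of unopened indices, initially $\{-M,\dots,M\}$. When a block in $\mathcal I$ is opened, it removes that index and keeps the longer of the two remaining intervals. We show that all answers can be kept correct for every $p\in\mathcal I$ and every completion.

The numbers $c_i$ with $i\notin\mathcal I$ do not depend on $p\in\mathcal I$. Consequently,

$$g(\cdot,y)\text{ does not depend on }p\in\mathcal I\text{ if }y_{i,2K}=0\text{ for all }i\in\mathcal I.\tag{4.4}$$

For a call to (O1), we have $y\in E$. Also $\nabla q(y)\in E$, because the two vectors in each term of $q$ are fixed together. So (4.4) and (R) apply.

For a call to (O2) with data $(x,t)$, choose a completion. Let $E_t$ be the span of $E$ and the vectors $e_{i,2n_i}$ of the unopened blocks that are active at $t$. In such a block, the reflection in $E_t$ changes the signs of the coordinates $2n_i+1,\dots,2K$, and so it preserves $d_i$ and $b_i$. Opened blocks lie in $E$, and inactive blocks enter $g(t,\cdot)$ only through $\|y\|$.

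By (4.1), the reflection preserves $S_t$. It also fixes $x$, so $P_{S_t}(x)\in\mathbb R\times E_t$. Since $2n_i<2K$ for unopened blocks, (4.4) applies on $E_t$. Thus the projection does not depend on $p\in\mathcal I$. The adversary increases the counters of the active unopened blocks by one, fixes the new vectors according to the chosen completion, and answers by (R).

This argument also shows that, for every $t$, the number $\operatorname{dist}(x,S_t)$ is independent of $p\in\mathcal I$ and of the completion. By Lemma 2.2, the same holds for the level selected in (O3). A call to (O3) is thus handled as a call to (O2) at that level.

After $Q$ calls, at most $4Q/K$ blocks are opened. Each opening divides $|\mathcal I|+1$ by at most two. If $4Q/K\le\log_2M$, then $\mathcal I$ is never empty. In that case, for any $p$ in the final interval and any final completion, the output has $y_{p,2K}=0$. This contradicts Step 3. Hence $Q>\frac K4\log_2M$, and the result follows. $\square$

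**Corollary 4.1.** *For $G/\varepsilon\ge C\kappa^{10}$, the dimension-free deterministic complexity of finding a nearly $\varepsilon$-critical point on $\mathcal P(\gamma,L,G)$ with (O1) and (O2) is $\Theta(\sqrt\kappa\log^2(G/\varepsilon))$. Adding (O3) does not change it.*

### 4.3 A Lower Bound for Proximal Methods

We now remove (O2). In the next instance, the only useful information lies in a thin range of levels. A small proximal step reveals a single new direction, while a larger one jumps out of the unexplored levels.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le L$ and $G,\Delta,\varepsilon>0$. Suppose that a deterministic method makes at most $Q$ calls to (O1) and (O3), and finds a nearly $\varepsilon$-critical point of every problem in $\mathcal P(\gamma,L,G)$ with $F(0)-\min F\le\Delta$. Then*

$$Q\ge N:=\Big\lfloor c\,\min\Big\{\frac{L\Delta}{\varepsilon^2},\Big(\frac G\varepsilon\Big)^{1/3}\Big\}\Big\rfloor.$$

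*Proof.* Normalize $L=1$ and $G=11/10$, and assume $N\ge1$. Our instance has modulus $1\ge\gamma$. Set $r=500\varepsilon$. By the choice of $c$, we have $11Nr^2\le\Delta$, and $rN^3$ is smaller than any given absolute constant.

*Step 1: the instance.* Take orthonormal vectors $e_1,\dots,e_N$, and write $y_i=\langle y,e_i\rangle$. For real $j\in[0,N]$, set

$$a_i(j)=r\min\{1,(j-i+1)_+\},\qquad a(j)=\sum_ia_i(j)e_i,\qquad W_i(j)=N+1+j-i,$$

$$\nu(j,y)=5r\max_iW_i(j)\,(a_i(j)-y_i)_+,$$

$$\psi(j,y)=\|y\|^2-\|a(j)\|^2+\nu(j,y)-\frac{r^2j}{16}.$$

We have $1\le W_i\le2N$, and $W_i(j)\ge N$ whenever $a_i(j)>0$. Therefore

$$a_i(j)\,(a_i(j)-y_i)\le a_i(j)\,\frac{\nu(j,y)}{5rN}.\tag{4.5}$$

Let $Y$ have radius $2r\sqrt N$. On $[0,N]\times Y$, the function $\psi$ is $O(r^2N^{3/2})$ in size, $14rN$-Lipschitz in $y$, and $28Nr^2$-Lipschitz in $j$. Put

$$T=28N^2r^2/\omega,\qquad j(t)=N(1-|t|/T)_+,\qquad q=0,$$

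and $g(t,y)=\psi(j(t),y)$ for $|t|\le T$. Then $g$ is admissible.

Write $y=a(j)+\xi$. By (4.5) and $\sum_ia_i(j)\le rN$, we have $2\langle a(j),\xi\rangle\ge-\frac25\nu(j,y)$. Hence

$$\psi(j,y)=\|\xi\|^2+2\langle a(j),\xi\rangle+\nu(j,y)-\frac{r^2j}{16}\ge\|\xi\|^2-\frac{r^2j}{16},\tag{4.6}$$

with equality at $\xi=0$. So $\min F\ge-Nr^2/16$. Since $g(\pm T,0)=0$, we have $|h(0)|\le T$, and thus $F(0)\le\max_j\nu(j,0)\le10Nr^2$. Therefore $F(0)-\min F\le\Delta$.

*Step 2: the slope.* Take $\alpha=r/224$, and let $y_N<\alpha$. By (4.6), moving $y$ towards $a(j)$ shows that the slope is at least $\|\xi\|$.

If $\|\xi\|<\alpha$, then $j<N$, and we increase $j$ with $\xi$ fixed. The function $\psi$ changes at rate at most $7r\|\xi\|-r^2/16\le-r^2/32$. The point $(t,y)$ moves at speed $T/N+r\le2r$. So the slope is at least $\alpha$ in this case too. By Lemma 4.1(b), no point with $y_N=0$ is nearly $\varepsilon$-critical.

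*Step 3: one call reveals at most one vector.* Suppose that $e_1,\dots,e_k$ are fixed, where $k<N$, and let $x^0=(s^0,y^0)\in\mathbb R\times E$. We claim that, for every completion and every $\beta>0$,

$$(s,y)\in\operatorname{Prox}_{\beta h}(x^0)\quad\Longrightarrow\quad y\in E+\mathbb Re_{k+1}.\tag{4.7}$$

Let $t=h(s,y)$ and $j=j(t)$. By Lemma 2.2, $(s,y)=P_{S_t}(x^0)$. The component of $y$ orthogonal to $E$ and to all $e_i$ is zero, since deleting it decreases both $g(t,\cdot)$ and the distance to $x^0$.

If $i>k$ and $y_i\ne0$, then shrinking $y_i$ slightly decreases that distance and $\|y\|$. By (4.1), it must increase $\nu(j,\cdot)$. Thus $0<y_i\le a_i(j)$, and the index $i$ attains the maximum in $\nu(j,y)$. In particular, $y_i\ge0$ for all $i>k$.

Suppose that (4.7) fails, so that $y_i\ne0$ for some $i>k+1$. Then $j>k+1$, $|t|<T$ and $a_{k+1}(j)=r$. Moreover,

$$W_{k+1}(r-y_{k+1})\le W_i\,r\le(W_{k+1}-1)r,$$

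which gives $y_{k+1}\ge r/(2N)$.

The proximal objective at a point $(s',y')\in X$ equals

$$g(h(s',y'),y')+\frac{\|y'-y^0\|^2}{2\beta}+P(s'),\qquad P(s'):=\sigma(s')+\frac{(s'-s^0)^2}{2\beta}.\tag{4.8}$$

Here $P$ is a quadratic with $P''=1/\beta-1$. In each of three cases we find a better point than $(s,y)$.

(i): $\beta<1/(60N^2)$. The function $h$ is $15rN$-Lipschitz in $y$. Replacing $y_{k+1}$ by $0$ changes the objective by at most $15rNy_{k+1}-y_{k+1}^2/(2\beta)$, which is negative.

(ii): $\beta\ge2$. Since $|t|<T$, we have $|s|\le\frac1{20}$. As $P''\le-\frac12$,

$$\min P(\pm\tfrac1{10})\le P(s)-\tfrac14\big(\tfrac1{100}-s^2\big)<P(s)-10^{-3}.$$

The first term of (4.8) has absolute value at most $2\omega$ on $X$. Hence one of the points $(\pm\frac1{10},y)$ is better.

(iii): $1/(60N^2)\le\beta<2$. Let $y'$ be obtained from $y$ by deleting the coordinates $y_i$ with $i>k$. Write $\nu=\nu(j,y)$ and $a_i=a_i(j)$. The terms of $\nu(k,y')$ with $i>k$ vanish, and the remaining weights drop by $j-k$. So $\nu(k,y')\le(1-\frac{j-k}{2N})\nu$. Consequently,

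$$\begin{aligned}\Gamma&:=\psi(j,y)-\psi(k,y')+\frac{\|y-y^0\|^2-\|y'-y^0\|^2}{2\beta}\\&\ge\frac54\sum_{i>k}y_i^2-\sum_{i>k}a_i^2+\frac{j-k}{2N}\,\nu-\frac{r^2(j-k)}{16}.\end{aligned}$$

We use $y_i^2\ge a_i^2-2a_i(a_i-y_i)$, relation (4.5), and

$$\sum_{i>k}a_i=r(j-k),\qquad\sum_{i>k}a_i^2\ge r^2\big(j-k-\tfrac14\big)\ge\tfrac34r^2(j-k).$$

The terms containing $\nu$ cancel, and we obtain $\Gamma\ge r^2(j-k)/8\ge r^2/8$.

The levels $t_\pm=\pm T(1-k/N)$ satisfy $j(t_\pm)=k$. Define $s_\pm$ by $\sigma(s_\pm)=t_\pm-\psi(k,y')$, so that $h(s_\pm,y')=t_\pm$. Both $t_+-t$ and $t-t_-$ are at least $T(j-k)/N$.

Since $y_i\ge0$ for $i>k$, we have $\psi(k,y)-\psi(k,y')=\sum_{i>k}y_i^2\le4Nr^2$. Therefore

$$|\psi(j,y)-\psi(k,y')|\le32Nr^2(j-k)\le T(j-k)/N.$$

As $\sigma(s)=t-\psi(j,y)$, this shows that $s_-\le s\le s_+$. Also $s_+-s_-\le3T$. Hence

$$\min P(s_\pm)-P(s)\le\frac{(3T)^2}{8\beta}\le68N^2T^2<\frac{r^2}8,$$

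where the last inequality holds because $rN^3$ is small. By (4.8), one of the points $(s_\pm,y')$ is better than $(s,y)$. This proves (4.7).

*Step 4: conclusion.* By (R), calls to (O1) require no new vector. By (4.7), each call to (O3) requires at most one. If $Q<N$, then $e_N$ is never fixed, and the output has $y_N=0$. This contradicts Step 2. $\square$

**Remark 4.1.** Consider the proximal gradient method with step $1/(2L)$, started at $0$. It satisfies

$$F(x^{k+1})\le F(x^k)-\tfrac L2\|x^{k+1}-x^k\|^2,\qquad\operatorname{dist}(0,\widehat\partial F(x^{k+1}))\le3L\|x^{k+1}-x^k\|$$

(see [2] and [14, Proposition 3.3]). So it finds an $\varepsilon$-critical point in $\lceil18L\Delta/\varepsilon^2\rceil$ steps. Let $R=L\Delta/\varepsilon^2$ be large. By Theorem 4.2, this order is optimal among deterministic methods using (O1) and (O3) whenever $G\ge\varepsilon R^3$. For $G=\varepsilon R^3$ and $\gamma=L$, Algorithm 2 needs only $O(\log^2R)$ calls on the same class.

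## 5 Applications

We describe the oracle (O2) for the two families used in the experiments of [14]. In both cases $f$ is any function satisfying (A2).

**Example 5.1.** (Radial regularizers) Let $h(x)=\varphi(\|x\|^2)$, where $\varphi:[0,\infty)\to\mathbb R$ is lsc and $\varphi(s)-\gamma s/2$ is nondecreasing. Then (A1) follows from

$$\|(1-\lambda)x+\lambda y\|^2\le\max\{\|x\|^2,\|y\|^2\}-\lambda(1-\lambda)\|x-y\|^2.$$

Here $\bar x=0$, and the sublevel sets are balls. For $k\ge0$, the function $h(x)=\max\{\sqrt{\|x\|},\|x\|^2-k\}$ is of this type, and $S_t$ has radius $\min\{t^2,\sqrt{t+k}\}$. Every step of Algorithm 2 is then explicit, although $h$ is not Lipschitz near the origin.

**Example 5.2.** (Quadratic fractional programming) Let $K$ be nonempty, closed and convex, and let

$$h(x)=\max_{1\le j\le J_0}\frac{\frac12\langle A_jx,x\rangle+\langle a_j,x\rangle+\alpha_j}{\langle b_j,x\rangle+\beta_j}\quad\text{on }K,$$

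with $h=+\infty$ elsewhere. Suppose that $A_j\succeq\mu I$ with $\mu>0$, and that on $K$ the denominators take values in $[m_0,M_0]$ with $m_0>0$. Then (A1) holds with $\gamma=\mu/M_0$ by [11, Proposition 4.1].

Each nonempty $S_t$ is the intersection of $K$ with $J_0$ ellipsoids. For polyhedral $K$, a call to (O2) is therefore a convex quadratically constrained quadratic program. Theorem 3.1 bounds the number of these programs, and no nonconvex subproblem has to be solved.

## 6 Conclusions

For the sum of an lsc strongly quasiconvex function and a smooth convex function, nearly critical points can be found at the accelerated rate of the strongly convex case, up to one logarithmic factor. For deterministic methods, at high accuracy and in high dimension, this factor is necessary. The gain requires projections onto sublevel sets, since methods based on the proximity operator need polynomially many calls.

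The guarantees are local, and they do not cover a nonconvex $f$, such as the one arising in DC programming. We have not proved lower bounds for randomized methods. The exact complexity of proximal methods for fixed $\gamma$, $L$ and $G$ also remains open. Its exponent in $1/\varepsilon$ lies between $1/3$ and $2$.
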